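# NEAR-MINIMAX ESTIMATION OF FALSE DISCOVERIES OF RANK TESTS IN TWO-SAMPLE NONPARANORMAL FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the realized number of false discoveries can be estimated when $p$ two-sample rank tests are applied to strongly dependent nonparanormal data from $n$ subjects. The marginal transformations are unknown, and at most $s$ of them differ between the groups, in arbitrary ways. The groups have comparable sizes and share an unknown latent correlation matrix. It consists of a bounded number of strong factors and a residual whose variances are bounded below and whose correlation matrix has norm at most $\lambda$.

We treat a class of statistics that includes the Wilcoxon, normal scores and Kolmogorov–Smirnov statistics. Suppose that $n$ and $p/(s+\lambda)$ exceed a power of $\log(np)$. We construct an estimator whose error at level $t$ is at most $\lambda+\sqrt{\lambda pt}+st$, up to logarithmic factors and a vanishing shift of the threshold in the last term. The bound holds for all thresholds simultaneously, with probability tending to one. It has no term for estimating the transformations or the loadings, whereas the bounds for principal factor approximation under unknown dependence contain a term of order at least $p/\sqrt n$. For normal scores we prove a lower bound that matches up to logarithms when $pt$ lies between a polylogarithmic multiple of $\lambda$ and $s$.

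The estimator counts the rejections under one relabeling of the subjects, selected from quasi-polynomially many random ones. Its analysis rests on a moment matching theorem for unordered Gaussian samples.

## CHAPTER 1. INTRODUCTION

### 1.1 Motivation

When thousands of test statistics share latent factors, the false discovery proportion (FDP) of one experiment can be far from its expectation. An investigator therefore wants to know how many of the rejections actually made are false. Fan, Han & Gu (2012) and Fan & Han (2017) developed principal factor approximation (PFA) to estimate this number from Gaussian data. Xu (2019) asked the same question for nonparanormal data, where each variable has passed through its own unknown increasing transformation.

Xu's procedure estimates the transformations and the correlation matrix, and substitutes them into PFA. The resulting error bound for the count is of order $pn^{-1/6}$ at best. Even for Gaussian data, the bounds of Fan & Han (2017) contain a term of order at least $p/\sqrt n$. Such bounds are informative only if the list of discoveries is a substantial part of all $p$ hypotheses. The motivating studies have few subjects and short lists.

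This loss looks unavoidable, since a marginal distribution or a loading cannot be learned faster than $n^{-1/2}$. We show that it can be avoided in the two-sample factor model of Section 1.2, the setting of Xu's data analysis. Take bounded residual dependence, $s=\sqrt p$ signals, level $t=p^{-1/2}$, and $n$ a sufficiently large power of $\log p$. The expected number of false discoveries is about $\sqrt p$, and the earlier bounds are of order $p^{1-o(1)}$. For normal scores our error is $p^{1/4+o(1)}$. This exponent cannot be improved even for independent Gaussian data.

We never estimate a loading. Instead we search for a relabeling of the subjects that reproduces the chance imbalance of the factors between the two groups. It destroys the signals, yet it preserves the conditional rejection probability of every null hypothesis to high relative accuracy.

### 1.2 Background

#### 1.2.1 Nonparanormal Factor Model

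There are $n=n_0+n_1$ subjects with labels $G_i\in\{0,1\}$. A *labeling* is a vector in $\{0,1\}^n$ with $n_1$ ones. We list the subjects in random order, so that $G$ is a uniform labeling, independent of the latent variables below. For genes $j=1,\dots,p$ we observe

$$X_{ij}=f_{j,G_i}(Y_{ij}),\qquad Y_{ij}=b_j^TW_i+\sigma_je_{ij},\qquad \sigma_j^2=1-|b_j|^2. \tag{1.1}$$

The vectors $W_i\sim N(0,I_{k_0})$ and $e_i\sim N(0,\Sigma_e)$ are all independent, and $\Sigma_e$ is a correlation matrix. The functions $f_{j0},f_{j1}$ are strictly increasing and otherwise arbitrary. We write $X_j,Y_j$ for columns.

The null set is $\mathcal H_0=\{j:f_{j0}=f_{j1}\}$, and $\mathcal H_1$ is its complement. We test equality of distributions, whereas Xu states hypotheses about means. With unrestricted marginals, means cannot be tested (Bahadur & Savage 1956).

Fix $k\ge1$ and $\Lambda\ge2$. We assume:

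1. $0\le k_0\le k$ and $p^{-1}\sum_jb_jb_j^T\succeq\Lambda^{-1}I_{k_0}$.
2. $\sigma_j\ge\Lambda^{-1}$ for all $j$, and $\|\Sigma_e\|_{op}\le\lambda$.
3. $|\mathcal H_1|\le s$ and $\min(n_0,n_1)\ge n/\Lambda$.

Both $s$ and $\lambda\ge1$ may grow, so the residual may contain any number of weak factors. The signals may have any locations and sizes. Throughout, $\ell=\log(np)$ and $\pi_1=n_1/n$.

#### 1.2.2 False Discovery Proportion

Let $r_i(u)$ be the rank of $u_i$ in $u\in\mathbb R^n$, with ties broken by index. For a labeling $g$, put

$$S_{u,g}(m)=n^{-1/2}\sum_{i:\,r_i(u)\le m}(g_i-\pi_1),\qquad m=1,\dots,n.$$

**Definition 1.2.1.** A *stable rank statistic* is a statistic $T(u,g)=\mathcal T(S_{u,g})$ with $|\mathcal T(S)-\mathcal T(S')|\le\ell\|S-S'\|_\infty$.

For large $\ell$, the standardized Wilcoxon and Kolmogorov–Smirnov statistics are stable. By summation by parts, so is the *normal scores statistic*

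$$T(u,g)=\sqrt{\frac n{n_0n_1}}\;\Big|\sum_i(g_i-\pi_1)\,\Phi^{-1}\Big(\frac{r_i(u)}{n+1}\Big)\Big|. \tag{1.2}$$

The null tail $t(z)=P\{T(Y_j,G)>z\}$ is known and does not depend on $j$. Define

$$R(z)=\#\{j:T(X_j,G)>z\},\qquad V(z)=\#\{j\in\mathcal H_0:T(X_j,G)>z\},$$

and $\mathrm{FDP}(z)=V(z)/\max\{R(z),1\}$. Our target is the random function $V$.

### 1.3 Structure

Chapter 2 reviews earlier work. Chapter 3 gives the procedure and the theorems, and Chapter 4 discusses their limits. All proofs are in Appendix A.

## CHAPTER 2. LITERATURE REVIEW

### 2.1 Factor Based Adjustment

Efron (2007) described the effect of correlation on the null counts through a dispersion variable. Fan, Han & Gu (2012) approximated $V$ by its conditional mean given the principal factors, and Fan & Han (2017) allowed an estimated covariance matrix. Fan et al. (2019) treated linear factor models with heavy tails. We also condition on the factors, but only in the proof.

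Kluger & Owen (2021) obtained a conditional central limit theorem for the FDP of the Benjamini–Hochberg procedure under a factor model. Sun (2026) estimated that FDP by fitting a model for correlated noise. We know of no earlier bound for data with unknown marginals that avoids a polynomial term in $1/n$.

### 2.2 Nonparanormal Distribution

The model is due to Liu, Lafferty & Wasserman (2009). Zhao (2026) compared the normal scores correlation matrix entrywise with its latent Gaussian counterpart, and Karamikabir & Arashi (2026) studied its spectrum. These results concern the correlation matrix, whose sampling error remains of order $n^{-1/2}$. Feng (2023) matched subjects with similar latent values in general nonlinear factor models. Our strata serve a similar purpose.

### 2.3 Permutation Methods

Counting rejections after permuting labels goes back to Tusher, Tibshirani & Chu (2001). Hemerik & Goeman (2018) derived confidence bounds from these counts. Unrestricted permutations describe the distribution of the null count, rather than its realized value. Pawitan, Calza & Ploner (2006) used permutation histograms to predict the realized value. Xie, Pan & Khodursky (2005) noted that strong signals distort permutation estimates, which motivates our Step 1.

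Restricting permutations by covariate balance is an established idea (Rosenbaum 1984; Branson & Miratrix 2019). So is permuting within bins of a continuous covariate (Kim et al. 2022). In those works the covariates are observed. Ours are latent, their proxies are contaminated by the signals, and we need relative accuracy in far tails.

### 2.4 Moment Matching

Roos (2000) and Daskalakis & Papadimitriou (2015) showed that matching power sums makes sums of indicators close in distribution. Han & Niles-Weed (2024) compared a randomly permuted product measure with its i.i.d. counterpart through elementary symmetric polynomials. Theorem 3.3.1 uses the same kind of expansion. Carrying it out in $L^q$, with approximately matched moments, gives the relative bound we need.

## CHAPTER 3. NEAREST RELABELING PROCEDURE

### 3.1 Tuning Constants

The procedure uses the upper bound $k$, but not $k_0$, $s$, $\lambda$ or $\Lambda$. Set

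$$\psi(u)=\arcsin\sqrt u,\qquad \tau=\ell/\sqrt n,\qquad h=\ell^{-4},\qquad L=\lceil\ell\rceil,\qquad \kappa=\ell^{6k+2},\qquad B=\lceil e^\kappa\rceil .$$

### 3.2 Proposed Method

**Step 1. Remove large signals.** Let $\hat F_{j0},\hat F_{j1},\hat F_j$ be the empirical distribution functions of gene $j$ in the two groups and in the pooled sample. If $\sup_x|\psi(\hat F_{j0}(x))-\psi(\hat F_{j1}(x))|\le2\tau$, put $U_{ij}=\hat F_j(X_{ij})$. Otherwise put $U_{ij}=\hat F_{j,G_i}(X_{ij})$.

**Step 2. Form factor proxies.** Split the subjects into the first $\lfloor n/2\rfloor$ and the rest. For each half $I$, define

$$\zeta^I_j(u)=\Phi^{-1}\Big(\frac{1+\#\{l\in I:U_{lj}\le u\}}{|I|+2}\Big).$$

Call the first $k$ subjects of $I$ its *anchors*, and let $A_j^I\in\mathbb R^k$ list their scores $\zeta_j^I(U_{aj})$. For $i\notin I$, put

$$D_i=\frac1p\sum_{j=1}^pA_j^I\,\zeta_j^I(U_{ij}).$$

**Step 3. Stratify.** Draw independent $\xi_i\sim N(0,I_k)$, and tile $\mathbb R^k$ by cubes of side $h$. A stratum $c$ consists of the subjects of one half for which $D_i+h\xi_i$ falls in a given cube. Let $N_c\ge1$ be its size and $d_c$ the center of the cube. For $i\in c$ and $\alpha\in\{0,\dots,L\}^k$, let $\phi_\alpha(i)$ be the monomial with exponent $\alpha$ in the coordinates of $(D_i-d_c)/(\ell h)$, each clipped to $[-1,1]$. Define

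$$M(g)=\Big(N_c^{-1/2}\sum_{i\in c}g_i\phi_\alpha(i)\Big)_{c,\alpha}.$$

**Step 4. Find the nearest relabeling.** Draw $B$ independent uniform labelings. Among those with the same number of ones as $G$ in every stratum, let $G^*$ minimize $|M(g)-M(G)|$. If there are none, take the first draw.

**Step 5. Count.** Report

$$\hat V(z)=\#\{j:T(U_j,G^*)>z\},\qquad \widehat{\mathrm{FDP}}(z)=\min\Big\{1,\frac{\hat V(z)}{\max\{R(z),1\}}\Big\}.$$

### 3.3 Theoretical Investigations

#### 3.3.1 Unordered Gaussian Samples

Given the factors, a two-sample statistic sees two unordered samples of independent normal variables with unequal means. The first theorem says that, when the means lie in a short interval, their power sums determine the law of such a sample in a stable way.

**Theorem 3.3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$, $0<\rho\le c_0/q$ and $0<\gamma\le1$. Suppose that $x,x'\in[-\rho,\rho]^N$ satisfy*

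$$\Big|\sum_{i=1}^N\{x_i^m-(x_i')^m\}\Big|\le\gamma\sqrt N\rho^m\qquad\text{for all }m\ge1.$$

*Then, for $e\sim N(0,I_N)$ and every measurable symmetric $F:\mathbb R^N\to[0,1]$,*

$$|EF(x'+e)-EF(x+e)|\le\gamma\,EF(x+e)+\exp(-q).$$

No smoothness of $F$ is required, and there is no central limit error of order $N^{-1/2}$.

#### 3.3.2 Number of False Rejections

The remaining results hold for a constant $C_0$ depending only on $k$ and $\Lambda$, under the condition

$$\ell\ge C_0,\qquad \min\Big\{n,\frac p{s+\lambda}\Big\}\ge\ell^{C_0}. \tag{3.1}$$

This allows $p$ to be exponentially large in a power of $n$.

**Theorem 3.3.2.** *Assume model (1.1), Conditions 1–3 and (3.1). For every stable rank statistic, with probability at least $1-C_0/\ell$,*

$$|\hat V(z)-V(z)|\le\ell^{C_0}\Big\{\lambda+\sqrt{\lambda p\,t(z)}+s\,t(z-n^{-1/6})\Big\}\qquad\text{for all }z\in\mathbb R.$$

The estimated scores in Step 2 do have errors of order $n^{-1/2}$. These errors only change the analytic map that takes a factor to its proxy. Matching many moments of the proxies matches the moments of the factors, whatever that map is.

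#### 3.3.3 Lower Bound

For normal scores, $t(z)$ and $t(z-n^{-1/6})$ have the same order whenever $t(z)\ge1/p$ (Lemma A.0.3). The next theorem therefore shows that, in its range, the rate is minimax up to logarithmic factors.

**Theorem 3.3.3.** *Assume (3.1) and $\min(n_0,n_1)\ge n/\Lambda$, with $s$ an integer. Use the statistic (1.2), and let $t=t(z)$ satisfy $\ell^{C_0}\lambda\le pt\le s$. For every estimator $\tilde V$, there is a model satisfying Conditions 1–3, with Gaussian marginals and $k_0=0$, in which*

$$P\Big\{|\tilde V-V(z)|\ge\frac{\sqrt{\lambda pt}+st}{4\ell}\Big\}\ge\frac13 .$$

*If $\lambda=1$, the genes in this model are independent.*

The restriction $pt\le s$ says that the expected number of false discoveries does not exceed the allowed number of signals.

### 3.4 Data Dependent Thresholds

**Corollary 3.4.1.** *Under the assumptions of Theorem 3.3.2, use the statistic (1.2). With probability at least $1-C_0/\ell$,*

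$$|\widehat{\mathrm{FDP}}(z)-\mathrm{FDP}(z)|\le\ell^{C_0+1}\Big\{\sqrt{\lambda/R(z)}+s/p\Big\}$$

*for every $z$ with $R(z)\ge\max\{1,p\,t(z)\}$.*

These thresholds include every nonempty Benjamini–Hochberg rejection set, at every level. One may select any of them with $\widehat{\mathrm{FDP}}\le\alpha$ after seeing the data. The realized FDP is then at most $\alpha$ plus the displayed error.

## CHAPTER 4. CONCLUSION AND FUTURE DIRECTION

### 4.1 Summary and Conclusion

Under Conditions 1–3, polylogarithmically many subjects suffice to estimate the false discovery count of a stable rank test at the rate of Theorem 3.3.2. For normal scores, in the range of Theorem 3.3.3, unknown transformations and unknown strong factors together cost only logarithmic factors.

### 4.2 Future Work

The result concerns statistical accuracy. The procedure draws $\exp(\ell^{6k+2})$ labelings, the constant $C_0$ is large, and we report no numerical study. A polynomial-time estimator with the same accuracy remains to be found. We have not determined the minimax rate when $pt\gg s$. The case where the groups have different latent correlations is also open.

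## APPENDIX A. THEORETICAL PROOF

Constants $c,C>0$ depend only on $k$ and $\Lambda$, and may change from line to line. We choose $C_0$ last. By (3.1), $\ell$ is then as large as needed, and each quantity of the form $\ell^Cn^{-c}$ or $\ell^C\{(s+\lambda)/p\}^c$ that occurs below is less than $1/\ell$. An event is *likely* if it fails with probability at most $C/\ell$.

### Known Inequalities

**Lemma A.0.1.**

1. *(Chen, Dafnis & Paouris 2015, Theorem 1.) Let $Z_1,\dots,Z_p$ be jointly Gaussian standard normal vectors whose joint covariance is at most $\lambda I$. For $F_j\ge0$,*
$$E\prod_jF_j(Z_j)\le\prod_j\{EF_j(Z_j)^\lambda\}^{1/\lambda}.$$
2. *(Rio 2009, Proposition 2.1.) If $q\ge2$ and $E(Z'\mid Z)=0$, then $\|Z+Z'\|_q^2\le\|Z\|_q^2+(q-1)\|Z'\|_q^2$.*
3. *(Joag-Dev & Proschan 1983.) The coordinates of a uniform labeling are negatively associated.*
4. *(Hommel 1983.) For $m$ arbitrarily dependent valid p-values, $P\{P_{(i)}\le i\alpha/m\text{ for some }i\}\le\alpha(1+\log m)$.*

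Apply part 1 to exponentials. For $|F_j|\le1$, Hoeffding's lemma gives

$$P\Big\{\Big|\sum_j(F_j-EF_j)\Big|>x\sqrt{\lambda p}\Big\}\le2e^{-x^2/2}. \tag{A.1}$$

For indicators $F_j$ with total mean $Q$, the moment generating function of the sum is at most that of $\lambda$ times a Poisson$(Q/\lambda)$ variable. Hence

$$P\Big\{\Big|\sum_jF_j-Q\Big|>\sqrt{2\lambda Qx}+\lambda x\Big\}\le2e^{-x}. \tag{A.2}$$

Part 3 and Hoeffding's lemma, applied to the positive and negative parts of $v\in\mathbb R^n$, give for a uniform labeling $g$

$$P\Big\{\Big|\sum_iv_i(g_i-\pi_1)\Big|>x|v|\Big\}\le4e^{-x^2/2}. \tag{A.3}$$

### Proof of Theorem 3.3.1

Constants in this proof are absolute. Let $\nu=N^{-1}\sum_iN(x_i,1)$. For complex $|w|\le2\rho$, define

$$u_w(y)=\frac{\exp(wy-w^2/2)}{N^{-1}\sum_i\exp(x_iy-x_i^2/2)}-1 .$$

For real $w$, the function $1+u_w$ is the density of $N(w,1)$ with respect to $\nu$, so $u_w$ has mean zero. We have $|u_w(y)|\le\exp(3\rho|y|+3\rho^2)-1$. The inequality $e^a-1\le ae^a$ and Cauchy–Schwarz give

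$$\|u_w\|_{L^q(\nu)}\le\theta:=C\rho\sqrt q .$$

Choose $c_0$ so that $\theta\sqrt q\le1/100$.

*Power sums.* Put $P_m=\sum_iu_{x_i}^{\otimes m}\in L^q(\nu^m)$. Primes will denote the same objects built from $x'$, with the same $\nu$. Then $P_1=0$ and $\|P_m\|_q,\|P'_m\|_q\le N\theta^m$. By Cauchy's formula and Minkowski's inequality, the coefficient of $w^a$ in $u_w^{\otimes m}$ has norm at most $\theta^m(2\rho)^{-a}$. Therefore

$$\|P_m-P_m'\|_q\le\sum_{a\ge1}\theta^m(2\rho)^{-a}\gamma\sqrt N\rho^a=\gamma\sqrt N\theta^m. \tag{A.4}$$

*Elementary symmetric functions.* Multiply symmetric functions by taking their tensor product and averaging over the orders of the arguments. This product is associative and commutative, and the $L^q$ norm is submultiplicative. As formal power series in $v$,

$$\sum_mE_mv^m:=\prod_i(1+vu_{x_i})=\exp\Big\{\sum_{a\ge1}(-1)^{a-1}P_av^a/a\Big\}.$$

Fix $1\le m\le N$ and let $\beta=\frac12\sqrt{m/N}$. Give a series $\sum_aZ_av^a$ the submultiplicative norm $\sum_a\|Z_a\|_q(\beta/\theta)^a$. The exponents for $x$ and $x'$ have norm at most $\gamma\sqrt N\beta+N\beta^2\le m$. By (A.4), their difference has norm at most $2\gamma\sqrt N\beta=\gamma\sqrt m$. The exponentials thus have norm at most $e^m$ and differ by at most $\gamma\sqrt me^m$. Since $\binom Nm\ge(N/m)^m$,

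$$\|E_m\|_q\le(2e\theta)^m\binom Nm^{1/2},\qquad \|E_m-E'_m\|_q\le\gamma\sqrt m\,(2e\theta)^m\binom Nm^{1/2}. \tag{A.5}$$

*Densities.* The randomly permuted vector $x+e$ has density

$$\mathcal L(y)=\sum_{J\subset\{1,\dots,N\}}\binom N{|J|}^{-1}E_{|J|}(y_J)$$

with respect to $\nu^N$. Each summand has mean zero in each of its arguments. For any sum $\sum_JZ_J$ of this kind, applying Lemma A.0.1(2) one coordinate at a time gives

$$\Big\|\sum_JZ_J\Big\|_q^2\le\sum_J(q-1)^{|J|}\|Z_J\|_q^2 .$$

Now $\sum_{m\ge1}\sqrt m(2e/100)^m\le1/16$, so (A.5) yields

$$\|\mathcal L-1\|_q\le1/16,\qquad \|\mathcal L-\mathcal L'\|_q\le\gamma/16 .$$

By Markov's inequality, $\mathcal L\ge1/2$ and $|\mathcal L-\mathcal L'|\le\gamma/2$ outside a set of measure $2\cdot8^{-q}$. Using Cauchy–Schwarz on that set,

$$\Big|\int F(\mathcal L'-\mathcal L)\,d\nu^N\Big|\le\gamma\int F\mathcal L\,d\nu^N+\tfrac1{16}(2\cdot8^{-q})^{1/2}.$$

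The last term is at most $\exp(-q)$. Since $F$ is symmetric, this proves the theorem. ∎

### Ranks and Scores

Let $\bar\zeta_j^I$ be defined as $\zeta_j^I$, with $Y$ in place of $U$. All scores are bounded by $2\sqrt\ell$. For a large constant $C$, put

$$\omega(y)=\frac{C\ell(\ell+|y|)}{\sqrt{1+n\Phi(-|y|)}} .$$

For standard normal $Z$, the variable $\Phi(-|Z|)$ is uniform on $(0,1/2)$. Splitting at $|Z|=\ell$ gives

$$E\omega(Z)^2\le C\ell^5/n. \tag{A.6}$$

**Lemma A.0.2.** *With probability at least $1-e^{-c\ell^2}$, the following hold for all $i,j,y$ and both halves $I$.*

1. *If $j\in\mathcal H_0$, then $U_j$ and $Y_j$ have the same ranks.*
2. *$|r_i(U_j)-r_i(Y_j)|\le8\ell\sqrt n$.*
3. *$|\bar\zeta_j^I(y)-y|\le\omega(y)$. Both $\zeta_j^I(U_{ij})$ and $\Phi^{-1}\{r_i(Y_j)/(n+1)\}$ lie within $\omega(Y_{ij})$ of $Y_{ij}$.*

*Proof.* The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $u$ is at least

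$$(\sqrt v-\sqrt u)^2+(\sqrt{1-v}-\sqrt{1-u})^2\ge\tfrac12\{\psi(v)-\psi(u)\}^2.$$

Apply Chernoff's bound at $n$ equally spaced values of $\psi(\Phi(y))$, and use monotonicity between them. With the stated probability,

$$\sup_y|\psi(\hat F(y))-\psi(\Phi(y))|\le\tau \tag{A.7}$$

whenever $\hat F$ is the empirical distribution function of some $Y_j$ over a group, a half, or all subjects. Null genes then pass the check in Step 1, which proves part 1.

Write $\vartheta_{ij}=\psi(\Phi(Y_{ij}))$. Ranks within a group are the same for $X_j$ and $Y_j$, and $\hat F_j$ lies between $\hat F_{j0}$ and $\hat F_{j1}$. In either case of Step 1, therefore, $|\psi(U_{ij})-\vartheta_{ij}|\le3\tau$. It follows that

$$\{l:\vartheta_{lj}<\vartheta_{ij}-6\tau\}\subset\{l:U_{lj}<U_{ij}\}\subset\{l:U_{lj}\le U_{ij}\}\subset\{l:\vartheta_{lj}\le\vartheta_{ij}+6\tau\}.$$

By (A.7), the proportion of a half, or of all subjects, in either middle set has $\psi$-value within $7\tau$ of $\vartheta_{ij}$. Since $\psi^{-1}$ is 1-Lipschitz, part 2 follows.

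Adding the constants in the definitions of the scores changes a $\psi$-value by at most $C/\sqrt n\le\tau$. Each score in part 3 is thus $\Phi^{-1}(v)$ with $|\psi(v)-\psi(\Phi(y))|\le8\tau$, for the relevant $y$. Put $u=\Phi(-|y|)$.

If $nu\ge256\ell^2$, every $u'$ between $v$ and $\Phi(y)$ has $\min(u',1-u')\ge u/4$. The derivative of $\Phi^{-1}\circ\psi^{-1}$ is then at most $C/\sqrt u$, so the error is at most $C\ell/\sqrt{nu}$. Otherwise, the error is at most $\ell+|y|$. Both bounds are at most $\omega(y)$. ∎

### Proof of Theorem 3.3.2

We work on the event of Lemma A.0.2 and a bounded number of further likely events. The probability bounds for these events are computed without conditioning on one another.

**Part 1: removing the labels from the strata.** Define $\bar A_j^I$ and $\bar D_i$ by Step 2 with $Y$ in place of $U$. They do not depend on $G$. Only genes in $\mathcal H_1$ contribute to $D_i-\bar D_i$, so

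$$|D_i-\bar D_i|\le\frac{C\ell}p\sum_{j\in\mathcal H_1}\Big\{\omega(Y_{ij})+\sum_{\text{anchors }a}\omega(Y_{aj})\Big\}.$$

By (A.6), the sum over $i$ of the squared right sides has mean at most $C\ell^7(s/p)^2$. It is therefore likely that

$$\|D-\bar D\|_F\le\ell^4s/p. \tag{A.8}$$

Given all data and latent variables, the laws of $D+h\xi$ and $\bar D+h\xi$ differ in total variation by at most $\|D-\bar D\|_F/h$. At a cost of $C/\ell$ in probability, we may assume that the strata are formed from $\bar D+h\xi$. They are then independent of $G$ and of the $B$ draws.

It is likely that $|\bar D_i-d_c|_\infty\le\ell h$ for all $c$ and $i\in c$. Since $|\bar D_i|_\infty\le4\ell$, there are then at most $C\ell^{5k}$ strata, and $M$ has at most $C\ell^{6k}$ coordinates.

Define $\bar\phi_\alpha$ and $\bar M$ using $\bar D$. No clipping occurs in $\bar\phi_\alpha$. The clipped monomials are $C\ell^4$-Lipschitz in $D_i$, so Cauchy–Schwarz and (A.8) give

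$$\max_g|M(g)-\bar M(g)|\le\ell^Cs/p .$$

Classify each labeling by its stratum counts and by the cube of side $1/p$ containing $\bar M(g)$. The coordinates of $\bar M$ lie in $[-\sqrt n,\sqrt n]$, so there are at most $\exp(C\ell^{6k+1})$ classes. Given $(Y,\xi)$, the labeling $G$ and the $B$ draws are i.i.d. The probability that $G$ is alone in its class is thus at most $\exp(C\ell^{6k+1})/(B+1)$.

If $G$ is not alone, comparison with a draw in its class shows that $G^*$ has the same stratum counts as $G$, and that

$$|\bar M(G^*)-\bar M(G)|\le\ell^C(s+1)/p. \tag{A.9}$$

**Part 2: the factors are analytic functions of the proxies.** If $k_0=0$, inequality (A.14) below is trivial and we may go to Part 5. Assume $k_0\ge1$. Fix a half $I$ and drop it from the notation. With $\varphi$ the standard normal density, define the entire map

$$\Psi(w)=\frac1p\sum_j\bar A_j\int\bar\zeta_j(y)\,\varphi\Big(\frac{y-b_j^Tw}{\sigma_j}\Big)\frac{dy}{\sigma_j},\qquad w\in\mathbb C^{k_0}.$$

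For $i\notin I$, the conditional mean of $\bar D_i$, given $W_i$ and the subjects in $I$, is exactly $\Psi(W_i)$. By (A.1), it is likely that

$$|\bar D_i-\Psi(W_i)|\le C\ell^2\sqrt{\lambda/p}\qquad\text{for all }i\notin I. \tag{A.10}$$

Let $H=p^{-1}\sum_j\bar A_jb_j^T$. Its row for anchor $a$ is

$$W_a^T\Big(\frac1p\sum_jb_jb_j^T\Big)+\frac1p\sum_j\sigma_je_{aj}b_j^T+\frac1p\sum_j\{\bar\zeta_j(Y_{aj})-Y_{aj}\}b_j^T.$$

It is likely that the second term is at most $\ell\sqrt{\lambda/p}$, by Chebyshev's inequality, and the third at most $\ell^4/\sqrt n$, by (A.6). It is also likely that the $k\times k_0$ Gaussian matrix with rows $W_a^T$ has least singular value at least $1/\ell$. By Condition 1, $H$ then has a left inverse $H^+$ with $\|H^+\|\le C\ell$.

Choose $c_1>0$ with $(1+c_1)\sqrt{1-\Lambda^{-2}}\le1-2c_1$. It is likely that $\max_i|W_i|+3\le(1+c_1)\sqrt{2\log n}$. Let $w$ be a complex point within distance 3 of some $W_i$. Then $|b_j^T\operatorname{Re}w|\le(1-2c_1)\sqrt{2\log n}$.

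Replacing $\bar\zeta_j(y)$ by $y$ in $\Psi$ gives $Hw$. The imaginary part of $w$ changes the modulus of the Gaussian kernel by a bounded factor. Hence, for standard normal $Z$,

$$|\Psi(w)-Hw|\le C\ell\max_jE\,\omega(b_j^T\operatorname{Re}w+\sigma_jZ)\le\ell^Cn^{-c}.$$

For the last inequality, split at $|Z|=c_1\sqrt{2\log n}$. Below that value the argument $y$ of $\omega$ satisfies $n\Phi(-|y|)\ge n^{c_1}/(C\ell)$. The complement has probability at most $2n^{-c_1^2}$.

Thus $\Delta(w)=H^+\Psi(w)-w$ has norm at most $1/10$ on each of these balls of radius 3. By Cauchy's estimate, its derivative has norm at most $1/10$ on the concentric balls of radius 2.

Fix a stratum $c$ outside $I$ and a member $i_0$. For $|v-W_{i_0}|\le1$, the map $w\mapsto v-\Delta(w)$ is a contraction of the ball of radius 2 about $W_{i_0}$. Its fixed point $\Gamma(v)$ is holomorphic in $v$, 2-Lipschitz, and real for real $v$.

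Let $\mathcal P_c$ be the complex polydisc of radius $2\ell h$ about $d_c$. For $d\in\mathcal P_c$ and $i\in c$, (A.10) gives

$$|H^+d-W_i|\le C\ell^2h+C\ell^3\sqrt{\lambda/p}+1/10\le1/5 .$$

So $\Xi_c(d)=\Gamma(H^+d)$ is defined on $\mathcal P_c$. Also $|W_i-W_{i_0}|\le2/5$, and uniqueness of the fixed point gives $W_i=\Gamma(H^+\Psi(W_i))$. With $w_c=\Xi_c(d_c)$, we conclude that

$$\sup_{\mathcal P_c}|\Xi_c-w_c|\le C\ell^{-2},\qquad \max_{i\in c}|W_i-\Xi_c(\bar D_i)|\le C\ell^3\sqrt{\lambda/p}. \tag{A.11}$$

The maps $\Xi_c$ depend only on $(W,Y,\xi)$.

**Part 3: the moments of the factors match.** Put $q=2\ell$ and $\rho=\ell^{-3/2}$, so that $\rho\le c_0/q$. For a gene $j$ and a stratum $c$, let

$$x_i=b_j^T(W_i-w_c)/\sigma_j,\qquad \chi(d)=b_j^T\{\Xi_c(d)-w_c\}/\sigma_j .$$

By (A.11), $|\chi|\le\rho/4$ on $\mathcal P_c$ and $|x_i|\le\rho/2$ for $i\in c$.

For $m\ge1$, expand $\chi^m$ in powers of $(d-d_c)/(\ell h)$. Cauchy's estimate bounds the coefficients by $|a_\alpha|\le(\rho/4)^m2^{-|\alpha|}$. Write

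$$x_i^m=\sum_{\alpha\in\{0,\dots,L\}^k}a_\alpha\bar\phi_\alpha(i)+\varrho_i .$$

The omitted Taylor terms total at most $C(\rho/4)^m2^{-L}$, and $2^{-L}\le p^{-1/2}$. By (A.11), $|x_i^m-\chi(\bar D_i)^m|\le Cm(\rho/2)^{m-1}\ell^3\sqrt{\lambda/p}$. Hence

$$|\varrho_i|\le m2^{-m}\rho^m\ell^5\sqrt{\lambda/p}.$$

These remainders do not depend on any labeling. Apply (A.3) with $x=\kappa m$, and take a union bound over $j$, $c$, $m$ and the $B+1$ labelings. It is likely that, for all $j,c,m$,

$$\Big|\sum_{i\in c}(G_i-G_i^*)\varrho_i\Big|\le\ell^C\sqrt{\lambda/p}\,\sqrt{N_c}\,\rho^m.$$

The polynomial part is controlled by (A.9), because $\sum_\alpha|a_\alpha|\le2^k\rho^m$. With $\delta=\sqrt{\lambda/p}+s/p$, we obtain

$$\Big|\sum_{i\in c}(G_i-G_i^*)x_i^m\Big|\le\ell^C\delta\sqrt{N_c}\,\rho^m. \tag{A.12}$$

**Part 4: the rejection probabilities match.** Call the subjects of one stratum with one label a *block*. Corresponding blocks under $G$ and $G^*$ have equal sizes.

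By (A.3), it is likely that each block of $G$ in stratum $c$ has size $N\ge N_c/\Lambda-\ell\sqrt{N_c}$. Thus $N_c\le C\ell^2N$ for every nonempty block. By (A.12), which applies equally to the label 0, corresponding blocks satisfy the hypothesis of Theorem 3.3.1 with $\gamma=\ell^C\delta$.

For a fixed labeling $g$, let $Q_j(z;g)=P\{T(Y_j,g)>z\mid W\}$. Given $W$, the variables

$$Y_{ij}/\sigma_j=b_j^Tw_c/\sigma_j+x_i+e_{ij}$$

are independent over $i$. The statistic is a function of the two unordered samples, so it is symmetric in the observations of each block.

Starting from $G$, replace the means of one block at a time by those of the corresponding block of $G^*$. After the other blocks are integrated out, Theorem 3.3.1 shows that one replacement changes the current probability $Q$ by at most $\gamma Q+e^{-2\ell}$. The number $K$ of nonempty blocks satisfies $K\le\min(n,C\ell^{5k})$ and $K\gamma\le1$. Hence

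$$|Q_j(z;G^*)-Q_j(z;G)|\le3K\gamma\,Q_j(z;G)+4Ke^{-2\ell}. \tag{A.13}$$

This comparison is deterministic once $W$, $G$, $G^*$ and the strata are given. For $J\in\{\mathcal H_0,\mathcal H_1\}$, put $Q_J=\sum_{j\in J}Q_j$. Summing (A.13) gives

$$|Q_J(z;G^*)-Q_J(z;G)|\le\ell^C\delta\,Q_J(z;G)+1\qquad\text{for all }z. \tag{A.14}$$

**Part 5: the counts match.** Let $N_J(z;g)=\#\{j\in J:T(Y_j,g)>z\}$. Each of the $B+1$ labelings is independent of $(W,Y)$. The columns of the noise have joint covariance $\Sigma_e\otimes I_n\preceq\lambda I$, so (A.2) applies given $W$ and that labeling.

The monotone step function $Q_J(\cdot;g)$ takes values in $[0,p]$. There are therefore at most $2p+2$ thresholds such that every $z$ lies between two of them at which $Q_J$ differs by at most 1. Apply (A.2) with $x=\kappa^2$ at these thresholds, and take a union bound over the labelings. It is likely that

$$|N_J(z;g)-Q_J(z;g)|\le\ell^C\big\{\sqrt{\lambda Q_J(z;g)}+\lambda\big\}$$

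for all $z$, both sets $J$, and $g\in\{G,G^*\}$. In particular, $Q_J(z;G)\le2N_J(z;G)+\ell^C\lambda$.

Every $T(Y_j,G)$ has the null law, including those with $j\in\mathcal H_1$. By Lemma A.0.1(4) with $\alpha=\ell^{-2}$, it is likely that

$$N_J(z;G)\le\ell^2|J|\,t(z)\qquad\text{for all }z. \tag{A.15}$$

Combining these bounds with (A.14),

$$|N_J(z;G^*)-N_J(z;G)|\le\ell^C\big\{\lambda+\sqrt{\lambda|J|\,t(z)}+\delta|J|\,t(z)\big\}. \tag{A.16}$$

Now $V(z)=N_{\mathcal H_0}(z;G)$. By Lemma A.0.2(1), the null genes contribute exactly $N_{\mathcal H_0}(z;G^*)$ to $\hat V(z)$. Since $\delta pt\le\sqrt{\lambda pt}+st$, the difference between these two counts satisfies the required bound.

**Part 6: the signals disappear.** Fix $j\in\mathcal H_1$ and $m$. By Lemma A.0.2(2), the vector

$$v_i=1\{r_i(U_j)\le m\}-1\{r_i(Y_j)\le m\}$$

has at most $C\ell\sqrt n$ nonzero entries. It may depend on $G$, but it is independent of the $B$ draws. Apply (A.3) with $x=\kappa$, and take a union bound over $j$, $m$ and the draws. By stability of $T$, it is likely that

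$$|T(U_j,G^*)-T(Y_j,G^*)|\le C\ell^{3/2}\kappa\,n^{-1/4}\le n^{-1/6}\qquad\text{for all }j\in\mathcal H_1 .$$

These genes therefore contribute at most $N_{\mathcal H_1}(z-n^{-1/6};G^*)$ to $\hat V(z)$. By (A.15) and (A.16), this is at most $\ell^C\{\lambda+s\,t(z-n^{-1/6})\}$. The theorem follows. ∎

### Proof of Corollary 3.4.1

Let $Z_j=\sqrt{n/(n_0n_1)}\sum_i(G_i-\pi_1)Y_{ij}$, which is standard normal.

**Lemma A.0.3.** *For the statistic (1.2), $P\{|T(Y_j,G)-|Z_j||>n^{-1/6}\}\le e^{-c\ell^2}$. Consequently, for $0\le z\le2\sqrt\ell$,*

$$c\,\Phi(-z)\le t(z)\le t(z-n^{-1/6})\le C\,\Phi(-z).$$

*Proof.* The variables $\omega(Y_{ij})^21\{|Y_{ij}|\le\ell\}$ are independent over $i$ and bounded by $C\ell^4$. By (A.6), their means sum to at most $C\ell^5$. Bernstein's inequality and the normal tail bound give $\sum_i\omega(Y_{ij})^2\le\ell^7$ with probability at least $1-e^{-c\ell^2}$.

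By Lemma A.0.2(3), the vector of normal scores is then within distance $\ell^{7/2}$ of $Y_j$. Inequality (A.3) with $x=\ell$ proves the first claim. For the second, note that $\Phi(-z)\ge e^{-3\ell}$ in the stated range, and that shifting $z$ by $2n^{-1/6}$ changes it by a bounded factor. ∎

The lemma and monotonicity give $s\,t(z-n^{-1/6})\le Cs\,t(z)+1$ for all $z$. If $R(z)\ge\max\{\lambda,pt(z)\}$, divide the bound of Theorem 3.3.2 by $R(z)$. If $R(z)<\lambda$, the claimed bound exceeds 1 and is trivial. ∎

### Proof of Theorem 3.3.3

Since $1/p\le t\le\ell^{-C_0}$, Lemma A.0.3 shows that $1\le z\le2\sqrt\ell$ and $t\asymp e^{-z^2/2}/z$. We take $k_0=0$ and

$$f_{jg}(y)=y+\mu_j(g-\pi_1)\sqrt{n/(n_0n_1)} .$$

Let $Z_j'$ be defined as $Z_j$, with $X$ in place of $Y$. Then $Z_j'\sim N(\mu_j,1)$, and the likelihood ratio of gene $j$ against the null is $\exp(\mu_jZ_j'-\mu_j^2/2)$.

**Case 1: $st\ge\sqrt{\lambda pt}$.** Take independent genes. In one model all $\mu_j$ vanish. In the other, the first $s$ are nonzero, but so small that the two laws are within $1/10$ in total variation.

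As functions of the data, the two values of $V(z)$ differ by the number of rejections among the first $s$ genes. Under the first model this number is Binomial$(s,t)$, and it exceeds $st/2$ with probability at least $9/10$. In one of the two models, the error is therefore at least $st/4$ with probability at least $2/5$.

**Case 2: $st<\sqrt{\lambda pt}$.** Let $\lambda'=\lfloor\lambda\rfloor$ and $p'=\lfloor p/\lambda'\rfloor$. Form $p'$ independent clusters of $\lambda'$ identical genes, and let the remaining genes be independent nulls. Independently give each cluster $\mu=z$ with probability $t/4$, and $\mu=0$ otherwise. Since $p't\ge\ell^{C_0}/2$ and $pt\le s$, it is likely that at most $s$ genes are non-null.

Call a cluster *ambiguous* if it is rejected and $Z'\in[z+1/\ell,z+2/\ell]$. By Lemma A.0.3, a null cluster is ambiguous with probability at least $ct/\ell$. It is thus likely that at least $cp't/\ell$ clusters are ambiguous. For each of them, the posterior odds of being non-null are of order $te^{z^2/2}\asymp1/z$.

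Given the data, the number of rejected null clusters is then a sum of independent Bernoulli variables with variance $\sigma^2\ge cp't/\ell^{3/2}$. The characteristic function of such a sum has modulus at most $e^{-c\sigma^2u^2}$ on $[-\pi,\pi]$, so its point masses are at most $C/\sigma$. Any interval of half-length $\sqrt{p't}/\ell$ thus has posterior probability at most $C\ell^{-1/4}$.

Consequently, with probability at least $1/2$ under this prior, there are at most $s$ non-null genes and

$$|\tilde V-V(z)|\ge\lambda'\sqrt{p't}/\ell\ge\sqrt{\lambda pt}/(2\ell).$$

Some fixed configuration with at most $s$ non-null genes has at least this error probability.

In both cases the error is at least $(\sqrt{\lambda pt}+st)/(4\ell)$, which completes the proof. ∎
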